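\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\EE}{\mathcal{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\textbf{The speed of agreement between neuronal models\\ with diffusive noise and with escape noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neuronal variability is often modeled either by a diffusion of the membrane potential or by random firing at a rate that depends on the age, the time since the last spike. Dumont, Henry and Tarniceriu showed that the two descriptions agree when the initial density of potentials is compatible, that is, the image of a density of ages under an integral transform. We ask how fast other solutions approach the compatible densities, and whether they reach them. The input is constant, and the initial law has compact support below the threshold and is not concentrated at the reset. For the leaky integrate-and-fire neuron, and all resets outside a set of Hausdorff dimension zero, the distance at a large time $t$ lies between $\exp(-Ce^{t})$ and $\exp(-ce^{t})$, although the probability of not having fired is only exponentially small. The same bounds hold for the spike trains. For the quadratic neuron, again outside a set of resets of dimension zero, the distance vanishes after a finite time. Some resets must be excluded: at a node of an eigenfunction present in the initial law, the decay is only exponential.
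\end{abstract}

\section{Introduction}

A neuron that receives the same stimulus twice does not fire at the same times, and there are two customary ways to put this fact into a model \cite{GK}. In the first, the membrane potential diffuses until it meets a threshold. The main example is the noisy leaky integrate-and-fire (NLIF) neuron, whose probability density solves a Fokker-Planck (FP) equation. In the second, the neuron fires at a rate, called the escape rate, which depends on its age. The density of ages solves an age-structured (AS) system.

Approximate passages from the first model to the second were given by Plesser and Gerstner \cite{PG} and more recently by Schwalger \cite{Sch}. An exact one is due to Dumont, Henry and Tarniceriu. They found an integral transform that carries AS solutions to FP solutions \cite{DHT1}, then a transform in the opposite direction \cite{DHT2}, and later treated time-dependent stimuli \cite{DHT3}. The correspondence of \cite{DHT1,DHT2} has one hypothesis: the initial density of potentials must be \emph{compatible}, that is, the transform of some density of ages. A neuron released from a prescribed potential does not satisfy it. For such data the correspondence is known to hold asymptotically. The inverse transform of \cite{DHT2} assigns an age to every neuron that has fired, so the error is at most of the order of the probability of not having fired, which decays exponentially.

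This leaves a natural question. How close to a compatible density is the FP solution at time $t$, and does it ever become compatible? In terms of spikes: how well can an observer who starts recording at time $t$ tell the integrate-and-fire neuron from an escape rate neuron whose age distribution is unknown?

We answer this for constant input, a class of confining drifts, and compactly supported initial laws other than the point mass at the reset. Suppose that the reset avoids a certain set of Hausdorff dimension zero. For the NLIF neuron the distance then lies between $\exp(-Ce^t)$ and $\exp(-ce^t)$ for large $t$, with time measured in membrane constants. It is thus far smaller than the probability of not having fired, but never zero. Within our class, it vanishes in finite time exactly when the drift brings the potential back from $-\infty$ in finite time, as the quadratic drift does. For every reset we also find the exponential rate of decay. It is finite exactly when the reset is a node of an eigenfunction present in the initial law.

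The closest mathematical work is in control theory, since the reset acts as a point control for a parabolic equation. We use the moment method of Fattorini and Russell \cite{FR}. Dolecki \cite{Dol} discovered that the arithmetic of the control point matters; see \cite{ABGT} for a general theory. Sign constraints, and the device of waiting until a small control suffices, appear in \cite{LTZ,PZ}. Our finite-time statement adapts these ideas. On a half-line, exact null control of the heat equation fails \cite{MZ}, and the NLIF neuron belongs to this side of the theory. Our main contribution is to measure the failure, from above and from below, under the constraint that the density of ages be nonnegative. We do not know an earlier estimate of this kind. The exponential sums that we use are M\"untz-Legendre polynomials \cite{BEZ}, and the infinite product that describes their limit is that of Fuchs \cite{Fu}.

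Section 2 recalls the two models and the transform. Section 3 gives the spectral form of its kernel and some estimates on sums of exponentials. The results are stated and proved in Section 4, and Section 5 discusses their scope.

\section{Two descriptions of a noisy neuron}

\subsection{Extrinsic noise. The density of potentials}

Between spikes the potential obeys
\[
\mathrm{d}v=b(v)\dd t+\sigma\dd W_t,\qquad \sigma>0,
\]
where $W$ is a Wiener process. On reaching the threshold $1$, the neuron fires and is reset to $v_r<1$. Throughout the paper, $b$ is smooth on $(-\infty,1]$ and
\begin{equation}\label{H}
\limsup_{v\to-\infty}b'(v)<0,\qquad b'(v)=o\big(b(v)^2\big)\quad\text{as }v\to-\infty .
\end{equation}
The NLIF neuron of \cite{DHT1,DHT2} has $b(v)=\mu-v$. The quadratic neuron, $b(v)=\mu+v^2$, and the exponential neuron, both with finite threshold and reset, also satisfy \eqref{H}. The initial law $p_0$ is always a probability measure with compact support in $(-\infty,1)$.

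Let $p(t,v)$ be the density of the potential at time $t>0$, and $r(t)$ the firing rate. They solve the FP equation
\[
\partial_tp+\partial_v(bp)-\frac{\sigma^2}{2}\partial_v^2p=r(t)\,\delta(v-v_r),\qquad
p(t,1)=0,\qquad r(t)=-\frac{\sigma^2}{2}\partial_vp(t,1),
\]
with no flux at $-\infty$.

We write $\varphi(a,v)$ for the density at time $a$ of the diffusion started at $v_r$ and killed at the threshold, and $p^\circ(t,v)$ for the same density when the initial law is $p_0$. We write $\psi(a,v)$ for the probability that a neuron started at $v$ has not fired by time $a$. The survivor function is $\PP(a)=\psi(a,v_r)$, and the inter-spike intervals have density $ISI=-\PP'$. The Markov property gives
\begin{equation}\label{CK}
\int_{-\infty}^1\psi(u,v)\varphi(a,v)\dd v=\PP(a+u).
\end{equation}
Sorting the trajectories by the time of their last spike gives
\begin{equation}\label{dec}
p(t,v)=p^\circ(t,v)+\int_0^\infty\varphi(a,v)R_t(a)\dd a,\qquad R_t(a)=r(t-a)\mathbf 1_{a<t}.
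\end{equation}

\subsection{Intrinsic noise. The density of ages}

The escape rate neuron with the same intervals fires at the rate $S(a)=ISI(a)/\PP(a)$. Its density of ages solves the AS system
\[
\partial_tn+\partial_an+S(a)n=0,\qquad n(t,0)=\int_0^\infty S(a)n(t,a)\dd a.
\]
The transform of \cite{DHT1} is
\[
(\KK n)(v)=\int_0^\infty\frac{\varphi(a,v)}{\PP(a)}\,n(a)\dd a .
\]
A density of potentials is \emph{compatible} if it equals $\KK n$ for some probability density $n$ on $(0,\infty)$. If $p(t,\cdot)$ is compatible at one time, it is compatible at all later times. This follows by restarting \eqref{dec} at that time, and for the NLIF neuron it is contained in \cite[Theorem 1]{DHT2}.

By \eqref{CK}, an integrate-and-fire neuron with potential density $\KK n$ and an escape rate neuron with age density $n$ have the same law of the next spike. Their later intervals are independent with density $ISI$. Their whole spike trains therefore have the same law.

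\section{Spectral form of the kernels}

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on $b,\sigma,v_r,p_0$ and on other data that have been fixed, but never on time, on the indices, or on the density of ages. We write $\hat h(s)=\int_0^\infty h(a)e^{-sa}\dd a$.

\subsection{Eigenfunctions and regular resets}

Put $L=\frac{\sigma^2}{2}\partial_v^2+b\,\partial_v$ and $m(v)=\exp\big(\frac2{\sigma^2}\int_1^vb\big)$. By \eqref{H}, near $-\infty$ the drift is decreasing and $b(v)\ge c|v|$, so $m$ is integrable. Multiplication by $\sqrt m$ turns $-L$ into
\[
H=-\frac{\sigma^2}{2}\partial_v^2+V,\qquad V=\frac{b^2}{2\sigma^2}+\frac{b'}2\sim\frac{b^2}{2\sigma^2}\quad(v\to-\infty).
\]
We impose the Dirichlet condition at $1$ and use standard Sturm-Liouville theory \cite{Te}. The spectrum consists of simple eigenvalues $0<\lambda_0<\lambda_1<\cdots$ tending to infinity. The eigenfunctions $e_k$ of $-L$ form an orthonormal basis of $L^2(m\dd v)$. The function $e_k$ has $k$ zeros in $(-\infty,1)$, and we take $e_0>0$. None of these objects depends on $v_r$. With
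\[
\beta_k=\int_{-\infty}^1 e_km\dd v,\qquad \pi_k=\int e_k\dd p_0,
\]
we have
\begin{equation}\label{exp}
\varphi(a,\cdot)=m\sum_ke_k(v_r)e^{-\lambda_ka}e_k,\qquad
p^\circ(t,\cdot)=m\sum_k\pi_ke^{-\lambda_kt}e_k,\qquad
\psi(a,\cdot)=\sum_k\beta_ke^{-\lambda_ka}e_k .
\end{equation}
The Cauchy-Schwarz inequality gives $\|me_k\|_{L^1}\le C$. Since $\lambda_k\ge\lambda_0>0$, we may absorb constants and powers of $\lambda_k$ into factors $e^{C\lambda_k}$.

Call a point $v<1$ \emph{regular} if there is an $M$ such that
\[
|e_k(v)|\ge e^{-M\lambda_k}\qquad\text{for all }k\ge0.
\]
This is the analogue of Dolecki's condition \cite{Dol}.

\begin{lemma}\label{spec}
\begin{enumerate}
\item[(i)] The $e_k$ are uniformly bounded on each compact subset of $(-\infty,1]$, and $e^{-C\lambda_k}\le|\beta_k|\le C$.
\item[(ii)] There is $g>0$ such that $\lambda_{k+1}-\lambda_k\ge g$ for all $k$.
\item[(iii)] The series $\sum1/\lambda_k$ converges if and only if $1/b$ is integrable at $-\infty$. For the NLIF neuron, $\lambda_k=2k+O(\sqrt k)$.
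\item[(iv)] The points that are not regular form a dense $G_\delta$ subset of $(-\infty,1)$ of Hausdorff dimension zero.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $y_k=\sqrt m\,e_k$ and $\EE_k=\frac{\sigma^2}2(y_k')^2+\lambda_ky_k^2>0$. Then $\EE_k'=2Vy_ky_k'$, so
\begin{equation}\label{en}
|(\log\EE_k)'|\le \frac{C|V|}{\sqrt{\lambda_k}},\qquad \int_{-\infty}^1\EE_k\dd v=2\lambda_k-\int_{-\infty}^1 Vy_k^2\dd v\le2\lambda_k+C .
\end{equation}
On a fixed interval $[-X,1]$, the ratio $\max\EE_k/\min\EE_k$ tends to $1$. Hence $\limsup_k\max_{[-X,1]}y_k^2\le2/(X+1)$. As $X$ is arbitrary, $y_k\to0$ uniformly on compact sets, which proves the first claim. This argument is uniform under uniformly bounded perturbations of $V$.

For large $k$, let $v_k$ be the point near $-\infty$ where $b^2=16\sigma^2\lambda_k$. To its left $V\ge4\lambda_k$. Since $\int Vy_k^2\le\lambda_k$ and $V\ge-C$, at least half of the mass of $y_k^2$ lies in $[v_k,1]$. This interval has length $O(\sqrt{\lambda_k})$, and $|V|=O(\lambda_k)$ on it. So on this interval $\max\EE_k\ge c$, and by \eqref{en} $\log\EE_k$ varies by $O(\lambda_k)$. Thus, on each compact set and for all $k$,
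\begin{equation}\label{low}
\EE_k\ge e^{-C\lambda_k}.
\end{equation}
Integrating $\frac{\sigma^2}2(me_k')'=-\lambda_kme_k$ gives $\lambda_k\beta_k=-\frac{\sigma^2}2y_k'(1)$. There is no term at $-\infty$, because $me_k'$ is integrable. As $y_k(1)=0$, \eqref{low} gives the lower bound on $|\beta_k|$. The upper bound follows from $\|me_k\|_{L^1}\le C$.

(ii) Let $Q=\sigma\partial_v-b/\sigma$ and $Q^*=-\sigma\partial_v-b/\sigma$. Then $Q^*Q=2H$ and $QQ^*=2(H-b')$. The operator $Q$ is injective on the span of $y_0,\dots,y_{k+1}$. The functions $Qy$ from this span that vanish at $1$ form a space of dimension at least $k+1$, and they satisfy
\[
\tfrac12\|Q^*Qy\|^2=2\|Hy\|^2\le2\lambda_{k+1}\langle Hy,y\rangle=\lambda_{k+1}\|Qy\|^2 .
\]
By the min-max principle, the Dirichlet eigenvalue $\lambda_k(H-b')$ is at most $\lambda_{k+1}$. By \eqref{H}, $-b'\ge c-C\mathbf 1_I$ for some compact interval $I$. Therefore
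\[
\lambda_{k+1}\ge c+\lambda_k(H-C\mathbf 1_I).
\]
The derivative of $\tau\mapsto\lambda_k(H-\tau\mathbf 1_I)$ is minus the mass on $I$ of the squared normalized eigenfunction. By the proof of (i), it tends to zero as $k\to\infty$, uniformly for $0\le\tau\le C$. So $\lambda_{k+1}\ge\lambda_k+c-o(1)$, and (ii) follows because the eigenvalues are simple.

(iii) The Green function of $-L$ with respect to $m\dd v$ is $\frac2{\sigma^2}\int_{\max(v,w)}^1m^{-1}$. Taking the trace,
\[
\sum_k\frac1{\lambda_k}=\int_{-\infty}^1\Big(\frac2{\sigma^2m(w)}\int_{-\infty}^wm(v)\dd v\Big)\mathrm{d}w .
\]
Since $(m/b)'\sim2m/\sigma^2$ at $-\infty$, the integrand is equivalent to $1/b(w)$ there.

For the NLIF neuron, the Dirichlet eigenfunctions on $(-\infty,\mu)$ are the odd Hermite polynomials in $(v-\mu)/\sigma$, with eigenvalues $2k+1$. On either $(-\infty,\mu)$ or $(-\infty,1)$, the number of eigenvalues below $\lambda$ is the number of zeros of the solution of $Hy=\lambda y$ that is square integrable at $-\infty$. By Sturm comparison, this solution has $O(\sqrt\lambda)$ zeros between $\mu$ and $1$. So $\#\{k:\lambda_k<\lambda\}=\lambda/2+O(\sqrt\lambda)$.

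(iv) The set in question is $\bigcap_{M\in\mathbb N}\bigcup_k\{|y_k|<e^{-M\lambda_k}\}$, which is a $G_\delta$. It contains the zeros of all the $e_k$, and these are dense by Sturm comparison. Fix a compact interval $I$ and take $M$ large. On $I\cap\{|y_k|<e^{-M\lambda_k}\}$, \eqref{low} gives $|y_k'|\ge e^{-C\lambda_k}$, with $C$ independent of $M$. Each component of this set therefore has length at most $2e^{-(M-C)\lambda_k}$, and contains a zero of $y_k$ or an end of $I$. For every $s>0$, the sum $\sum_k(k+2)e^{-s(M-C)\lambda_k}$ tends to zero as $M\to\infty$, by (ii). So the dimension is zero.
\end{proof}

By \eqref{exp}, both $\PP(a)$ and $ISI(a)$ are equivalent to positive multiples of $e^{-\lambda_0a}$ as $a\to\infty$. The spikes form a delayed renewal process, with absolutely continuous intervals of finite mean. By Blackwell's theorem \cite[Ch.~XI]{Fe}, $\int_s^{s+1}r$ is bounded and has a positive limit. Moreover $r(t)\ge\int_{a_0}^{a_0+1}ISI(a)r(t-a)\dd a$ for $t>a_0+1$. Taking $a_0$ large, we find $\rho,t_0>0$ such that
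\begin{equation}\label{ren}
r(t)\ge\rho\quad(t\ge t_0),\qquad \int_s^{s+1}r\le C\quad(s\ge0),\qquad \PP(a)\ge ce^{-\lambda_0a}\quad(a\ge0).
\end{equation}

\subsection{Sums of exponentials}

The relevant time scale for the first $J+1$ modes is
\[
T_J=\sum_{k=0}^J\frac2{\lambda_k}.
\]
Since $g/\lambda_j\le\log(\lambda_j/\lambda_{j-1})$, we have
\begin{equation}\label{Tlog}
T_J-T_k\le\frac2g\log\frac{\lambda_J}{\lambda_k}\qquad(k\le J).
\end{equation}
We shall use the exponents $\ell_k=\lambda_k+\theta$, with $\theta=0$ for the upper bounds and $\theta=1$ for the lower bounds. Consider the partial fraction expansion
\[
B_J(s)=\prod_{j=0}^J\frac{\ell_j-s}{\ell_j+s}=(-1)^{J+1}+\sum_{k=0}^J\frac{A_k^J}{s+\ell_k},\qquad
A_k^J=2\ell_k\prod_{j\le J,\ j\ne k}\frac{\ell_j+\ell_k}{\ell_j-\ell_k},
\]
and define, for $k\le J$,
\[
q_k^J(a)=\sum_{j=0}^J\frac{A_j^JA_k^J}{\ell_j+\ell_k}e^{-\ell_ja},\qquad
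Y_J(a)=\sum_{j=0}^J\frac{A_j^J}{\ell_j}e^{-\ell_ja}.
\]
From $B_J(\ell_k)=0$ and $B_J(0)=1$ we obtain
\begin{equation}\label{lap}
\hat q_k^J(s)=\frac{A_k^JB_J(s)}{\ell_k-s},\qquad \hat Y_J(s)=\frac{1-B_J(s)}s .
\end{equation}
In particular, for $j,k\le J$,
\begin{equation}\label{bi}
\hat q_k^J(\ell_j)=\delta_{jk},\qquad \|q_k^J\|_{L^2(0,\infty)}=\frac{|A_k^J|}{\sqrt{2\ell_k}},\qquad \hat Y_J(\ell_j)=\frac1{\ell_j}.
\end{equation}

\begin{lemma}\label{coef}
For $k\le J$,
\[
|A_k^J|\le e^{\ell_k(T_J-T_k+C)},\qquad |A_k^J|\le(e\lambda_J/\lambda_k)^{C\lambda_k},\qquad A_0^J\ge ce^{\ell_0T_J}.
\]
\end{lemma}

\begin{proof}
In the product defining $A_k^J$, a factor with $\ell_j<2\ell_k$ has modulus at most $3\ell_k/(g|j-k|)$. These indices are consecutive on each side of $k$. Since $x^i/i!\le e^x$, their factors contribute at most $e^{6\ell_k/g}$. For the other factors we use $\log\frac{1+x}{1-x}\le2x+x^2$ on $[0,\frac12]$. Their logarithms add up to at most
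\[
\ell_k(T_J-T_k)+\ell_k^2\sum_{j>k}\ell_j^{-2}\le\ell_k(T_J-T_k+1/g).
\]
This proves the first bound, and \eqref{Tlog} gives the second. The third follows from $\log\frac{1+x}{1-x}\ge2x$ and $\sum_j(1/\lambda_j-1/\ell_j)<\infty$.
\end{proof}

The next lemma will let us use the positivity of the density of ages. Its proof uses de Bruijn's representation of ordered integrals of determinants by a signature \cite{dB}.

\begin{lemma}\label{pos}
For all $J$ and all $a\ge0$, we have $0\le Y_J(a)\le2$.
\end{lemma}

\begin{proof}
For a finite list $x$ of distinct numbers, let $\varepsilon(x)=\prod_{i<j}\sgn(x_j-x_i)$. Let $X_0,\dots,X_J$ be independent exponential variables with rates $\ell_0,\dots,\ell_J$, and put
\[
\omega(a)=\mathbb E\,\varepsilon(X_0,\dots,X_J,a).
\]
As a function of $a$, $\varepsilon(x_0,\dots,x_J,a)$ is piecewise constant. Its jump at $x_k$ is $2(-1)^{J-k}\varepsilon((x_j)_{j\ne k})$, which does not involve $x_k$. By independence, $\omega(\infty)-\omega(a)$ is a linear combination of the functions $\mathbb P(X_k>a)=e^{-\ell_ka}$.

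Next, $\ell_k\hat\omega(\ell_k)$ is the mean signature of a list containing two independent variables of rate $\ell_k$. Exchanging them changes the sign, so $\hat\omega(\ell_k)=0$ for $k\le J$.

Finally, splitting the expectation according to the order of the $X_j$ gives
\[
\omega(a)=\int_{0<x_0<\dots<x_J}\det\big[\ell_ie^{-\ell_ix_j}\big]\prod_j\sgn(a-x_j)\dd x .
\]
A nontrivial sum of $J+1$ real exponentials has at most $J$ real zeros. So the determinant does not vanish on this domain and has a constant sign there. Hence $\omega(\infty)\ne0$ and $|\omega(a)|\le|\omega(\infty)|$.

The function $1-\omega/\omega(\infty)$ thus takes values in $[0,2]$. It lies in the span of the $e^{-\ell_ka}$, $k\le J$, and by \eqref{bi} it has the same scalar products with them as $Y_J$. It is therefore equal to $Y_J$.
\end{proof}

\section{The distance between the FP and AS systems}

We compare the two models at time $t>0$ through the potential and through the time of the next spike:
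\begin{align*}
D(t)&=\inf_n\|p(t,\cdot)-\KK n\|_{L^1},\\
d(t)&=\inf_n\,\sup_{u>0}\left|\int_{-\infty}^1\psi(u,v)p(t,v)\dd v-\int_0^\infty\frac{\PP(a+u)}{\PP(a)}n(a)\dd a\right|.
\end{align*}
Both infima are over probability densities of ages. The two integrals in $d(t)$ are the probabilities, in the two models, of no spike in $(t,t+u]$. By \eqref{CK}, $d(t)\le D(t)$. By Section 2.2, the infimum over $n$ of the total variation distance between the laws of the entire spike trains after time $t$ lies between $d(t)$ and $D(t)$.

When $T_J\to\infty$, define
\[
\Lambda(t)=\min\{\lambda_J:\ T_J>t\}.
\]
Our main result is the following.

\begin{theorem}\label{main}
Assume \eqref{H}. Let $v_r$ be regular, and let $p_0\ne\delta_{v_r}$ have compact support in $(-\infty,1)$.
\begin{enumerate}
\item[(a)] If $1/b$ is not integrable at $-\infty$, then $p(t,\cdot)$ is never compatible, and there is $C>0$ such that, for all large $t$,
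\begin{equation}\label{law}
e^{-C\Lambda(t+C)}\le d(t)\le D(t)\le e^{-\Lambda(t-C)} .
\end{equation}
In particular, for the NLIF neuron there are $c,C>0$ such that, for all large $t$,
\begin{equation}\label{lif}
\exp(-Ce^t)\le d(t)\le D(t)\le\exp(-ce^t).
\end{equation}
\item[(b)] If $1/b$ is integrable at $-\infty$, as for the quadratic neuron, there is $t^*<\infty$ such that $p(t,\cdot)$ is compatible for all $t\ge t^*$.
\end{enumerate}
\end{theorem}

The second result covers all resets, and shows that the hypothesis on $v_r$ cannot be dropped.

\begin{theorem}\label{all}
Assume \eqref{H}. Let $v_r<1$ be arbitrary, and let $p_0$ have compact support in $(-\infty,1)$.
\begin{enumerate}
\item[(a)] Let $\lambda_*=\inf\{\lambda_k:\ e_k(v_r)=0,\ \pi_k\ne0\}\in(\lambda_0,\infty]$. Then, with $\log0=-\infty$,
\[
\lim_{t\to\infty}\frac{\log d(t)}t=\lim_{t\to\infty}\frac{\log D(t)}t=-\lambda_* .
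\]
\item[(b)] If $v_r$ is not regular and $p_0=\delta_{v_0}$ with $v_0$ regular, then $d(t)>0$ for all $t>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
For the NLIF neuron, Lemma \ref{spec}(iii) gives $T_J=\log\lambda_J+O(1)$. Hence $ce^t\le\Lambda(t)\le Ce^t$ for $t\ge0$, and \eqref{lif} follows from \eqref{law}. The law $\delta_{v_r}$ has to be excluded from the lower bound, since it describes a neuron of age zero.
\end{remark}

\begin{remark}
In all cases, the probability of not having fired by time $t$ is equivalent to $\beta_0\pi_0e^{-\lambda_0t}$. In \cite{DHT2}, compatibility is read as saying that the neuron has already fired. Theorem \ref{main}(b) shows that a density can be compatible although the neuron has, with positive probability, never fired.
\end{remark}

\subsection{From diffusive noise to a density of ages}

In \eqref{dec}, only the term $p^\circ$ lacks the form of a transform. We imitate it by a signed correction $h$ to the past firing rate $R_t$. The correction may be negative only where $R_t$ can compensate for it. In this subsection $\theta=0$.

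\begin{lemma}\label{ctrl}
Let $(\gamma_k)$ be real numbers with $\gamma_0>0$ and $|\gamma_k|\le e^{C\lambda_k}$. There is $t_1\ge2$ such that, for all $J$ and all $t\ge T_J+t_1$, some function $h$ on $(0,\infty)$ satisfies
\[
h=0\ \text{on }(0,2),\qquad |h|\le\rho,\qquad R_t+h\ge0,\qquad \hat h(\lambda_k)=\gamma_ke^{-\lambda_kt}\quad(k\le J).
\]
\end{lemma}

\begin{proof}
Let $\chi=\mathbf 1_{[2,3]}$, so that $\hat\chi(\lambda_k)\ge e^{-3\lambda_k}$. Put
\[
f(a)=\mathbf 1_{a>0}\sum_{k\le J}\frac{\gamma_ke^{-\lambda_kt}}{\hat\chi(\lambda_k)}\,q_k^J(a),\qquad h=\chi*f .
\]
Then $h$ vanishes on $(0,2)$, and it has the required moments by \eqref{bi}. By the Cauchy-Schwarz inequality, \eqref{bi} and Lemma \ref{coef},
\[
\|h\|_\infty\le\|f\|_{L^2}\le\sum_{k\le J}e^{-\lambda_k(t-T_J-C)}.
\]
This is at most $\rho$ if $t_1$ is large.

To find the sign of $f$ at large ages, write it out:
\[
f(a)=\sum_{j,k\le J}\frac{A_j^JA_k^J\,\gamma_k}{(\lambda_j+\lambda_k)\hat\chi(\lambda_k)}\,e^{-\lambda_ja-\lambda_kt}.
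\]
By Lemma \ref{coef}, the term $(j,k)$ has modulus at most $e^{-\lambda_j(a-T_J-C)}e^{-\lambda_k(t-T_J-C)}$. The term $(0,0)$ is at least $ce^{-\lambda_0(a-T_J)}e^{-\lambda_0(t-T_J)}$. By the gap between the eigenvalues, there is $C_0$, independent of $J$, such that this term exceeds the sum of the moduli of the others when $a,t\ge T_J+C_0$.

Take $t_1\ge C_0+3+t_0$. For $a\ge T_J+C_0+3$ we have $h(a)>0$. For smaller $a$ we have $t-a\ge t_0$, so $R_t(a)\ge\rho\ge|h(a)|$ by \eqref{ren}.
\end{proof}

\begin{proof}[Proof of the upper bounds and of Theorem \ref{main}(b)]
For $h$ as in Lemma \ref{ctrl}, the function $n=\PP\cdot(R_t+h)$ is nonnegative, integrable and not zero. By \eqref{dec} and \eqref{exp},
\begin{equation}\label{err}
p(t,\cdot)-\KK n=\sum_k\big(\pi_ke^{-\lambda_kt}-e_k(v_r)\hat h(\lambda_k)\big)\,me_k .
\end{equation}
The numbers $\pi_k$ and $e_k(v_r)$ are bounded, $t\ge2$, and $|\hat h(\lambda_k)|\le Ce^{-2\lambda_k}$. So the terms with $k>J$ have total $L^1$ norm at most $Ce^{-2\lambda_{J+1}}$. Since $\KK$ preserves mass, dividing $n$ by its mass at most doubles the $L^1$ error.

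Let $v_r$ be regular. We may then take $\gamma_k=\pi_k/e_k(v_r)$, and the terms with $k\le J$ in \eqref{err} vanish. If $T_J\to\infty$, let $J$ be the last index with $T_J\le t-t_1$. This gives $D(t)\le Ce^{-2\Lambda(t-t_1)}$, which implies the upper bound in \eqref{law} for large $t$.

If instead $T_J$ has a finite limit $T_\infty$, fix $t\ge T_\infty+t_1$. Lemma \ref{ctrl} then gives a function $h$ for every $J$. A weak-$*$ limit point of these functions in $L^\infty$ satisfies the same constraints, and the moment conditions for all $k$. By \eqref{err}, $p(t,\cdot)=\KK n$, and $n$ has mass one. With Lemma \ref{spec}(iii), this proves Theorem \ref{main}(b).

Now let $v_r$ be arbitrary, and let $\lambda\in(\lambda_0,\lambda_*]$ be finite. Take $\gamma_k=\pi_k/e_k(v_r)$ if $\lambda_k<\lambda$ and $\pi_k\ne0$, and $\gamma_k=0$ otherwise. The terms with $k\le J$ in \eqref{err} have total norm at most $Ce^{-\lambda t}$. By \eqref{Tlog}, for large $t$ we can choose $J$ with $T_J\le t-t_1$ and $\lambda_{J+1}\ge ce^{gt/2}$. Hence $D(t)\le Ce^{-\lambda t}$, which is the upper bound in Theorem \ref{all}(a).
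\end{proof}

\subsection{From the next spike back to the initial potential}

We now show that no density of ages does much better. In this subsection $\theta=1$. Let $n$ be any probability density of ages, and put $N=n/\PP$. By \eqref{ren},
\begin{equation}\label{apr}
\hat N(\lambda_0)\le C,\qquad \hat R_t(\lambda_0)\le C .
\end{equation}
By \eqref{CK}, \eqref{dec} and \eqref{exp}, the difference in the definition of $d(t)$ is
\begin{equation}\label{G}
G(u)=\sum_k\beta_k\Delta_ke^{-\lambda_ku},\qquad
\Delta_k=\pi_ke^{-\lambda_kt}+e_k(v_r)\big(\hat R_t(\lambda_k)-\hat N(\lambda_k)\big),
\end{equation}
and $|\Delta_k|\le C$ by \eqref{apr}.

\begin{lemma}\label{obs}
If $\sup_{u>0}|G(u)|\le e^{-E}$, then $|\Delta_k|\le(eE/\lambda_k)^{C\lambda_k}e^{-E}$ whenever $\lambda_k\le E$.
\end{lemma}

\begin{proof}
Let $J$ be the last index with $\lambda_J\le E$, and let $G_J$ be the sum of the terms $k\le J$ in \eqref{G}. For $u\ge1$ the remaining terms add up to $O(e^{-E})$, so $|G_J(u)|\le Ce^{-E}$ there. By \eqref{bi},
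\[
|\beta_k\Delta_k|\,e^{-\lambda_k}=\left|\int_0^\infty e^{-u}G_J(1+u)\,q_k^J(u)\dd u\right|\le C|A_k^J|e^{-E}.
\]
Lemma \ref{coef} and the lower bound on $|\beta_k|$ finish the proof.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{all}]
Suppose that $\lambda_*=\lambda_k$ is finite. Then $\Delta_k=\pi_ke^{-\lambda_kt}$ for every $n$. For $\eta>0$ and large $t$, this violates the conclusion of Lemma \ref{obs} with $E=(\lambda_k+\eta)t$. So $d(t)\ge e^{-(\lambda_k+\eta)t}$ for large $t$, which completes (a).

Suppose that $d(t)=0$ for some $t$. By Lemma \ref{obs}, each $\Delta_k$ can be made arbitrarily small by a choice of $n$. Then \eqref{apr} and \eqref{G} give $|\pi_k|e^{-\lambda_kt}\le C|e_k(v_r)|$ for all $k$. If $\pi_k=e_k(v_0)$ with $v_0$ regular, this makes $v_r$ regular. This proves (b).
\end{proof}

It remains to prove the lower bound in \eqref{law}. From now on $v_r$ is regular, $T_J\to\infty$, and $\gamma_k=\pi_k/e_k(v_r)$, so that $|\gamma_k|\le e^{C\lambda_k}$. Put $\alpha_k^J=A_k^Je^{-\ell_kT_J}/\ell_k$ and
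\[
F_J(x)=e^{-x}Y_J(T_J-x)=\sum_{k\le J}\alpha_k^Je^{\lambda_kx},\qquad
\Phi_J(x)=\sum_{k\le J}\gamma_k\alpha_k^Je^{\lambda_kx}.
\]
Lemma \ref{coef} gives $|\alpha_k^J|\le e^{-\ell_k(T_k-C)}$ and $\alpha_0^J\ge c$. Since $\sum\lambda_j^{-2}<\infty$, the product defining $\alpha_k^J$ has a limit $\alpha_k$ as $J\to\infty$. As $T_k\to\infty$, it follows that $F_J$ and $\Phi_J$ converge locally uniformly on $\mathbb R$ to the absolutely convergent series
\[
F(x)=\sum_k\alpha_ke^{\lambda_kx},\qquad \Phi(x)=\sum_k\gamma_k\alpha_ke^{\lambda_kx}.
\]
The same bounds show that $|F_J(x)|+|\Phi_J(x)|\le Ce^{\lambda_0x}$ for $x\le0$, and that the first term of $F_J$ dominates as $x\to-\infty$, uniformly in $J$. Together with Lemma \ref{pos}, this gives $x_1>0$ such that, for all $J$,
\begin{equation}\label{F}
0\le F_J(x)\le C\min(e^{-x},e^{\lambda_0x})\quad(x\le T_J),\qquad
F_J(x)\ge ce^{\lambda_0x}\quad(x\le-x_1).
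\end{equation}
The function $F$ is small at $+\infty$ because its terms cancel. The next lemma says that the factors $\gamma_k$ destroy this cancellation.

\begin{lemma}\label{unb}
If $p_0\ne\delta_{v_r}$, then $e^{-\lambda_0x}\Phi(x)$ is unbounded on $(0,\infty)$.
\end{lemma}

\begin{proof}
Suppose that it is bounded. Let $w(z,\cdot)$ solve $Lw=-zw$ with $w(z,1)=0$ and $\partial_vw(z,1)=1$. Put
\[
w_r(z)=w(z,v_r),\qquad w_0(z)=\int w(z,v)\,p_0(\mathrm{d}v).
\]
Since $p_0$ has compact support, both functions are entire and bounded by $Ce^{C|z|^{1/2}}$. The function $w(\lambda_k,\cdot)$ is a nonzero multiple of $e_k$, so $w_r(\lambda_k)\ne0$ and $w_0(\lambda_k)=\gamma_kw_r(\lambda_k)$. The zeros of $w_r$ are the Dirichlet eigenvalues of $-L$ on $(v_r,1)$, which exceed $\lambda_0$ by strict domain monotonicity. Fix $\xi\in(\lambda_0,\lambda_1)$ smaller than all of them.

Let $U=\sum u_ke^{\lambda_kx}$ be either $F$ or $\Phi$. For $\re z>\lambda_0$ define
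\[
\tilde U(z)=\sum_k\frac{u_ke^{(\lambda_k-z)X}}{\lambda_k-z}+\int_X^\infty U(x)e^{-zx}\dd x .
\]
Differentiation shows that this does not depend on the real number $X$. It is meromorphic, with at most simple poles at the $\lambda_k$ and residues $-u_k$. Surround the $\lambda_k$ by disjoint closed discs of a fixed radius that miss the line $\re z=\xi$. Outside these discs, $|\tilde U(z)|\le C_Xe^{-X\re z}$ on $\re z\ge\xi$, for every $X\ge0$.

The poles cancel in
\[
Z(z)=e^{-z^{2/3}}\big(w_r(z)\tilde\Phi(z)-w_0(z)\tilde F(z)\big).
\]
Here $\re z^{2/3}\ge\frac12|z|^{2/3}$. Using the maximum principle in the discs, we see that $e^{X(z-\xi)}Z(z)$ is holomorphic and bounded on $\re z\ge\xi$, for every $X\ge0$. By the Phragm\'en-Lindel\"of principle it is bounded by $\sup_{\re z=\xi}|Z|$, which does not depend on $X$. Letting $X\to\infty$ gives $Z=0$, that is,
\begin{equation}\label{quot}
w_0/w_r=\tilde\Phi/\tilde F\qquad(\re z\ge\xi),
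\end{equation}
provided that $\tilde F$ is not identically zero.

We now compute $\tilde F$. By \eqref{F}, its definition extends to $\re z>-1$, and it equals $\int_{\mathbb R}F(x)e^{-zx}\dd x$ on the strip $-1<\re z<\lambda_0$. On this strip, with $\zeta=z+1$, \eqref{lap} gives
\[
\int_{-\infty}^{T_J}F_J(x)e^{-zx}\dd x=e^{-\zeta T_J}\,\frac{B_J(-\zeta)-1}{\zeta}.
\]
By dominated convergence and analytic continuation,
\[
\tilde F(z)=\frac1\zeta\prod_{j\ge0}\frac{\ell_j+\zeta}{\ell_j-\zeta}\,e^{-2\zeta/\lambda_j}\qquad(\re z>-1).
\]
This function has no zeros in that half-plane. Moreover,
\[
\log\left|\frac{\ell_j+\zeta}{\ell_j-\zeta}\right|=\operatorname{artanh}\frac{2\ell_j\re\zeta}{\ell_j^2+|\zeta|^2}\ge\frac{2\ell_j\re\zeta}{\ell_j^2+|\zeta|^2},
\qquad
\sum_j\Big(\frac1{\lambda_j}-\frac{\ell_j}{\ell_j^2+|\zeta|^2}\Big)\le C\log(2+|\zeta|).
\]
The last bound follows from the gap, by splitting the sum at $\ell_j=|\zeta|$. So $1/\tilde F$ grows at most polynomially on the line $\re z=\xi$.

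By \eqref{quot}, $w_0/w_r$ has no pole at a zero of $w_r$, and it grows at most polynomially on that line. It is therefore entire, and of order at most $1/2$, as a quotient of two such functions \cite{Le}. The Phragm\'en-Lindel\"of principle in the two half-planes bounded by the line, followed by Liouville's theorem, shows that it is a polynomial $P$. Thus $\pi_k=P(\lambda_k)e_k(v_r)$ for all $k$.

Let $f\in C_c^\infty(-\infty,1)$. Its coefficients in the basis $(e_k)$ decay faster than any power of $\lambda_k$. By Lemma \ref{spec}, the expansions of $f$ and of $P(-L)f$ converge uniformly on compact sets. Hence $\int f\dd p_0=(P(-L)f)(v_r)$. The probability measure $p_0$ is then supported at $v_r$, a contradiction.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{main}]
Let $t>0$ and $T_J>t$. Suppose that some density of ages satisfies
\begin{equation}\label{good}
\sup_{u>0}|G(u)|\le e^{-C_1\lambda_J},
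\end{equation}
where $C_1\ge1$ is a constant to be chosen. For $I\le J$, the definition of $\Delta_k$ gives
\[
\int_0^\infty F_I(T_I-a)\big(N(a)-R_t(a)\big)\dd a=\Phi_I(T_I-t)-\sum_{k\le I}\alpha_k^Ie^{\lambda_kT_I}\frac{\Delta_k}{e_k(v_r)} .
\]
We have $|\alpha_k^I|e^{\lambda_kT_I}\le|A_k^I|$. Apply Lemma \ref{coef}, the regularity of $v_r$, and Lemma \ref{obs} with $E=C_1\lambda_J$. Since $\lambda\log(eE/\lambda)$ increases on $(0,E]$, the last sum has modulus at most
\[
(J+1)(eC_1)^{C\lambda_J}e^{-C_1\lambda_J},
\]
with $C$ independent of $C_1$. As $J+1\le e^{\lambda_J/g}$, we can fix $C_1$ so that this is at most $1$ for all $J$. The integral against $R_t$ is bounded, by \eqref{ren} and \eqref{F}. Therefore
\begin{equation}\label{test}
\left|\int_0^\infty F_I(T_I-a)N(a)\dd a-\Phi_I(T_I-t)\right|\le C\qquad(I\le J).
\end{equation}

We use \eqref{test} first for the indices with $T_I\le t$, for which $\Phi_I(T_I-t)$ is bounded. The integrand is nonnegative, so \eqref{F} yields
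\[
\int_{T_I+x_1}^\infty e^{\lambda_0(T_I-a)}N(a)\dd a\le C .
\]
The increments of $(T_I)$ are at most $2/\lambda_0$. Using \eqref{apr} for $s\le T_0+x_1$, we deduce that
\[
\int_s^\infty e^{\lambda_0(s-a)}N(a)\dd a\le C\qquad(0\le s\le t).
\]
In particular $N$ has bounded mass on the unit intervals that start in $[0,t]$, and
\begin{equation}\label{mass}
\int_0^\infty\min\big(e^{a-t},e^{\lambda_0(t-a)}\big)N(a)\dd a\le C .
\end{equation}

We use \eqref{test} next for $I=J$. Put $x=T_J-t>0$. By \eqref{F},
\[
0\le F_J(T_J-a)\le Ce^{\lambda_0x}\min\big(e^{a-t},e^{\lambda_0(t-a)}\big).
\]
With \eqref{mass}, we conclude that \eqref{good} implies
\begin{equation}\label{fin}
|\Phi_J(T_J-t)|\le C_2e^{\lambda_0(T_J-t)},
\end{equation}
where $C_2$ does not depend on $t$, $J$ or $n$.

By Lemma \ref{unb}, there is $x_0>0$ with $|\Phi(x_0)|>C_2e^{\lambda_0x_0}$. Let $J$ be the first index with $T_J>t+x_0$. As $t\to\infty$, we have $J\to\infty$ and $T_J-t\to x_0$, so $\Phi_J(T_J-t)\to\Phi(x_0)$. Thus \eqref{fin} fails for all large $t$, and no density of ages satisfies \eqref{good}. This means that
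\[
d(t)\ge e^{-C_1\Lambda(t+x_0)}
\]
for all large $t$, which completes \eqref{law}. Since compatibility persists once it holds, $p(t,\cdot)$ is not compatible at any time.
\end{proof}

\begin{remark}
The density built in Lemma \ref{ctrl} is not the true distribution of the time since the last spike. It alters the record of past spikes so as to account for the neurons that have not fired. The two halves of the proof show that doing this for $J+1$ modes, with a nonnegative density, takes a time $T_J$ up to a bounded error. For the NLIF neuron $T_J=\log J+O(1)$. A number of modes of order $e^t$ is therefore matched at time $t$, and this is the source of the double exponential.
\end{remark}

\section{Conclusions}

How long do the two kinds of noise remain distinguishable? Take a regular reset and a compactly supported initial law other than the point mass at the reset. The leaky neuron then differs from its escape rate counterpart forever, but only by a doubly exponentially small amount. For the quadratic neuron the difference disappears after a finite time. In this setting, the compatibility hypothesis of \cite{DHT1,DHT2} costs much less at large times than the probability of not having fired suggests. For an arbitrary reset, a difference that decays only exponentially remains exactly when the initial law contains a mode that the reset cannot excite.

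These results are asymptotic. We have not tracked how the constants depend on the parameters, and we do not know whether $e^{-t}\log D(t)$ has a limit for the leaky neuron. Regularity holds for almost every reset, but we have no test of it for a given numerical value. Finally, the proofs rely on a fixed spectrum, so the same question for the time-dependent stimuli of \cite{DHT3} remains open.

\end{document}
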